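# The Price of Gaussian Differential Privacy in Type II Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test of simple hypotheses can satisfy Gaussian differential privacy (GDP) and keep the type II error exponent of the Neyman–Pearson test. We ask by what factor the error itself must grow. We first give a finite-sample expansion of the smallest type II error among all $\epsilon$-GDP tests, with no moment assumptions. It shows that the classical $\sqrt n$ term survives privacy exactly when the log-likelihood ratio has tail $o(t^{-3})$. For light tails we determine the factor up to $1+o(1)$ and construct a test that attains it. For a normal shift of size $\delta$, the factor is of order $(n/\log^{3/2}n)^{4\delta^2/\epsilon^2}$. In the same model, the data-driven test of Chen, Pasupathy and Awan loses a superpolynomial factor.

## 1 Introduction

Differential privacy (Dwork et al., 2006) forces a statistical test to randomize, and so costs power. For Gaussian differential privacy (Dong et al., 2022), Chen, Pasupathy and Awan (2026) argue that this cost vanishes to first order. They clamp the log-likelihood ratios at private sample quantiles and add Gaussian noise. They state that the resulting test has Bahadur efficiency one, in the sense that its type II error against a fixed alternative has the non-private exponent. They leave open whether the test is rate-optimal among private tests.

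Equal exponents allow the two errors to differ by any factor $e^{o(n)}$. This suggests a sharper question: *at a fixed level and a fixed alternative, by what factor must GDP multiply the type II error?* In this paper we answer it. The factor is governed by the extremes of the log-likelihood ratio, and it can be bounded, polynomial or stretched exponential in $n$.

**Contributions:**

- **A finite-sample Stein lemma under GDP.** We expand the logarithm of the optimal private type II error to three terms. The remainder is bounded by a constant times one plus the width of an explicit clamp, uniformly over pairs of hypotheses (Theorem 5).

- **The price of privacy.** Under a third moment, the logarithm of the factor is $\Lambda_n+O(\sqrt{\Lambda_n})$, where $\Lambda_n$ is a minimum over two real variables. We also find the exact tail condition under which privacy is free to order $\sqrt n$ (Corollary 6).

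- **Exact asymptotics.** For light tails we find the optimal error up to a factor $1+o(1)$ (Theorem 7). For a normal mean and $\epsilon\le2$, one test is asymptotically within $0.05\%$ of the optimal error at every fixed one-sided alternative (Corollary 8).

- **A limit of data-driven clamping.** At fixed normal alternatives, the test of Chen et al. is not rate-optimal (Proposition 9).

**Organization:** Section 2 collects background. Section 3 introduces our test and a lower bound for all private tests. Section 4 states the main results, and Section 5 discusses their scope. Complete proofs are in the appendix.

**Related Work:** Clamped likelihood ratios go back to Huber (1965). Canonne et al. (2019) show that a noisy version has optimal private sample complexity up to constants. A constant factor in $n$ changes the error exponent, so that guarantee does not reach our scale. Exactly optimal private tests are known for binary data (Awan and Slavković, 2018; Awan and Vadhan, 2023).

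The closest work is Jacobsen et al. (2026). Under pure differential privacy, they express the optimal growth rate of an e-value as a minimum of KL divergence plus a multiple of total variation. We borrow their intermediate distribution, obtained by clamping the likelihood ratio so that it still integrates to one. Our formula (3) is the GDP counterpart of their duality. Their result concerns the leading term, which GDP leaves unchanged. Kuang et al. (2026), following Csillag and Mesquita (2026), compute the Gaussian noise penalty, our $s^2/2$, for a given statistic of bounded sensitivity. They do not optimize over all tests.

Combining a maximal coupling with group privacy is standard (Karwa and Vadhan, 2018; Acharya et al., 2018). Our couplings move the noise together with the data, so that the noisy statistic is preserved exactly. Our use of the Berry–Esseen theorem follows Strassen (1962) and Polyanskiy et al. (2010). Without privacy, comparisons beyond the exponent are studied as Bahadur deficiency (Kallenberg, 1981).

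## 2 Background

### 2.1 Hypothesis Testing

Let $P\ne Q$ be mutually absolutely continuous. We test $H_0:P$ against $H_1:Q$ from $n$ i.i.d. observations at a fixed level $\alpha\in(0,1)$. A test $\phi:\mathcal X^n\to[0,1]$ gives the probability of rejection, and its type II error is $\mathbb E_Q(1-\phi)$. Write
$$\ell=\log\frac{dP}{dQ},\qquad D=\mathbb E_P\ell,\qquad V=\operatorname{Var}_P\ell,\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$
Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. We write $[y]_a^b$ for the projection of $y$ onto $[a,b]$. Let $\beta_n$ be the smallest type II error of a level-$\alpha$ test.

**Proposition 1 (Stein's lemma; Strassen, 1962; Polyanskiy et al., 2010).** *If $D<\infty$, then $\log(1/\beta_n)=nD+o(n)$. If $V<\infty$, then $\log(1/\beta_n)=nD-z_\alpha\sqrt{nV}+o(\sqrt n)$. If $\mathbb E_P|\ell|^3<\infty$, then*
$$\log(1/\beta_n)=nD-z_\alpha\sqrt{nV}+\tfrac12\log n+O(1).$$

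### 2.2 Differential Privacy

Two datasets are neighbors if they differ in one entry. A mechanism is $\epsilon$-GDP if its outputs on neighbors are at least as hard to distinguish as $N(0,1)$ and $N(\epsilon,1)$. A test is $\epsilon$-GDP if its random decision is. By post-processing, this includes every test computed from an $\epsilon$-GDP release.

**Proposition 2 (Awan and Vadhan, 2023, Corollary 4.3).** *A test $\phi$ is $\epsilon$-GDP if and only if $u=\Phi^{-1}(1-\phi)$ satisfies $u(x')\ge u(x)-\epsilon$ for all neighbors $x,x'$.*

## 3 Problem Formulation and Basic Constructions

### 3.1 Problem Formulation

Let $\beta_n^\epsilon$ be the infimum of the type II error over all level-$\alpha$, $\epsilon$-GDP tests. We study the *price of privacy*
$$\Pi_n=\beta_n^\epsilon/\beta_n\ \ge1 .$$
In asymptotic statements, $P$, $Q$, $\alpha$ and $\epsilon$ are fixed unless we say otherwise.

### 3.2 The Balanced Clamp

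A wider clamp discards less evidence and needs more noise. The *balanced clamp* is the pair $a<0<b$ solving
$$\mathbb E_Q(e^\ell-e^b)_+=\mathbb E_Q(e^a-e^\ell)_+=\frac{b-a}{n\epsilon^2}.\tag{1}$$
Call the common value $p$, and set
$$R=b-a,\qquad s=R/\epsilon,\qquad g=[\ell]_a^b,\qquad T(x,z)=\sum_{i=1}^n g(x_i)+sz .$$
By (1), $d\tilde P=e^g\,dQ$ is a probability measure with $\mathrm{TV}(P,\tilde P)=p$, and $\epsilon np=s$.

> **Algorithm 1** (Balanced test)
>
> **Input:** data $x$, hypotheses $P$ and $Q$, level $\alpha$, budget $\epsilon$.
> 1. Solve (1) for $a$ and $b$.
> 2. Let $c$ be the $\alpha$-quantile of $T$ under $P^n\otimes N(0,1)$.
> 3. Draw $Z\sim N(0,1)$.
>
> **Output:** reject if $T(x,Z)<c$.

The algorithm has level $\alpha$, and it is $\epsilon$-GDP by Proposition 2. Its error is described by
$$J_n=n\mathbb E_Pg-\frac{s^2}2,\qquad \sigma_n^2=n\operatorname{Var}_Pg+s^2.\tag{2}$$

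**Lemma 3 (Balanced Clamp).** *Equation (1) has a unique solution. As $n\epsilon^2$ increases to infinity, $R$ increases, $p\to0$, and $a,b$ tend to the essential infimum and supremum of $\ell$. Moreover,*
$$J_n=\min_{P'}\Big\{n\,\mathrm{KL}(P'\|Q)+\frac{n^2\epsilon^2}{2}\mathrm{TV}(P,P')^2\Big\}.\tag{3}$$
*If $D<\infty$ and $\psi(y)=y+e^{-y}-1\geq 0$, then*
$$\Lambda_n:=nD-J_n=\min_{a'\le b'}\Big\{\frac{(b'-a')^2}{2\epsilon^2}+n\,\mathbb E_P\,\psi\big(\ell-[\ell]_{a'}^{b'}\big)\Big\},\tag{4}$$
*and the balanced clamp attains this minimum.*

### 3.3 A Lower Bound for All Private Tests

Replace one entry with $g=b$ by an entry with $g=a$, and increase $z$ by $\epsilon$. This move leaves $T$ unchanged. When a private test is represented as a function of $(x,z)$, the move also cannot turn acceptance into rejection. Repeating it about $np$ times carries the null law close to
$$\tilde M=\tilde P^n\otimes N(s,1).$$

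We call a random vector $(X,Z,X',K,\xi)$ a *transfer* if the following hold:

- (T.1) $(X,Z)\sim P^n\otimes N(0,1)$.
- (T.2) $X'$ is obtained from $X$ by replacing $K$ entries with $g=b$ by entries with $g=a$.
- (T.3) $\mathbb E[e^{-\xi}f(X',Z+\epsilon K)]\le\int f\,d\tilde M$ for every measurable $f\ge0$.

Thus $\xi$ measures how far the moved pair is from having law $\tilde M$.

**Lemma 4 (Transfer Bound).** *For every transfer, with $T=T(X,Z)$,*
$$\beta_n^\epsilon\ \ge\ e^{s^2/2}\int_{\mathbb R}e^{-t}\big(\Pr(T+\xi\le t)-\alpha\big)_+\,dt .$$
*In particular, $\beta_n^\epsilon\ge e^{s^2/2-t}\big(\Pr(T+\xi\le t)-\alpha\big)$ for every $t$.*

## 4 Optimal Private Tests at Fixed Alternatives

### 4.1 Simple Hypothesis

**Theorem 5 (Finite-Sample GDP Stein Lemma).** *For each $\alpha\in(0,1)$ and $\bar\epsilon>0$ there is $C=C(\alpha,\bar\epsilon)$ such that, for all $P$, $Q$, $n\ge1$ and $0<\epsilon\le\bar\epsilon$,*
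$$\Big|\log\frac1{\beta_n^\epsilon}-\big(J_n-z_\alpha\sigma_n+\log(1+\sigma_n)\big)\Big|\le C(1+R).$$
*The same holds with $\beta_n^\epsilon$ replaced by the type II error of Algorithm 1.*

*Proof sketch.* The maximal coupling of $P$ and $\tilde P$ gives a transfer with $\mathbb E\xi_+=O(1+R)$. An anti-concentration argument shows that $\xi$ moves the $\alpha$-quantile of $T$ by $O(1+R)$, although the two are dependent. Lemma 4 then matches a direct bound for Algorithm 1. ∎

By (4), $R\le\epsilon\sqrt{2\Lambda_n}$. The remainder is therefore small enough to identify the cost of privacy whenever that cost diverges.

**Corollary 6 (Price of Privacy).**

1. *If $D<\infty$, then $\log\Pi_n=o(n)$.*
2. *If $V<\infty$, then $\log\Pi_n=\Lambda_n+o(\sqrt n)$. This is $o(\sqrt n)$ if and only if $t^3P(\ell>t)\to0$ as $t\to\infty$.*
3. *If $\mathbb E_P|\ell|^3<\infty$, then $\log\Pi_n=\Lambda_n+O(\sqrt{\Lambda_n})$. In this case $\Pi_n$ is bounded if and only if $\ell$ is essentially bounded.*
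4. *If instead $\epsilon=\lambda/\sqrt n$ with $\lambda$ fixed, then $g$ and $R$ do not depend on $n$, and with no moment assumption*
$$\log\frac1{\beta_n^\epsilon}=n\min_{P'}\Big\{\mathrm{KL}(P'\|Q)+\frac{\lambda^2}2\mathrm{TV}(P,P')^2\Big\}-z_\alpha\sqrt{n\Big(\operatorname{Var}_Pg+\frac{R^2}{\lambda^2}\Big)}+\frac12\log n+O(1).$$

Part 1 shows that efficiency one is attainable without the density and tail assumptions of Chen et al. The following examples all have efficiency one, yet their prices differ greatly.

| Hypotheses | $\log\Pi_n$ is asymptotic to |
|---|---|
| $N(0,1)$ against $N(\delta,1)$ | $4\delta^2\epsilon^{-2}\log n$ |
| Exponential, rate $1$ against rate $\theta$ | $\frac12(\theta-1)^2\epsilon^{-2}\log^2n$ |
| $P(\ell>t)\sim At^{-\gamma}$, $\gamma>2$ | $\frac{\gamma+1}{2(\gamma-1)}\epsilon^{-2}(An\epsilon^2)^{2/(\gamma+1)}$ |

A Student null with $\nu$ degrees of freedom against a normal alternative has $\gamma=\nu/2$. For $\nu>4$, its $\sqrt n$ term therefore survives privacy exactly when $\nu>6$.

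### 4.2 Exact Asymptotics for Light Tails

Let $\nu_+=(P-\tilde P)_+/p$ and $\nu_-=(\tilde P-P)_+/p$. These are probability measures on $\{\ell>b\}$ and $\{\ell<a\}$. Let $w=1-e^{-|\ell-g|}$. We use two assumptions.

- (A.1) Under $P$, $\ell$ is nonlattice and $\mathbb E_Pe^{t|\ell|}<\infty$ for some $t>0$.
- (A.2) $\vartheta_n:=\int w\,d(\nu_++\nu_-)$ satisfies $\vartheta_n\log(2+R)\to0$.

Assumption (A.2) says that clamped observations overshoot the clamp only slightly. It holds for every bounded $\ell$, by Lemma 3, and for normal shifts.

The number of replaced entries is an integer, so a transfer cannot change $Z$ modulo $\epsilon$. This affects the exact constant. Define
$$\bar\varphi(z)=\sum_{j\in\mathbb Z}\varphi(z+j\epsilon),\qquad \chi(z)=\log\frac{\bar\varphi(z)}{\bar\varphi(z-s)},\qquad \omega_\epsilon(s)=\int_0^\epsilon\bar\varphi(z)\chi(z)\,dz .$$
Thus $\omega_\epsilon(s)$ is the KL divergence between $N(0,1)$ and $N(s,1)$ after both are reduced modulo $\epsilon$.

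**Theorem 7 (Exact Price).** *Under (A.1) and (A.2),*
$$\Pi_n=(1+o(1))\exp\{\Lambda_n-\omega_\epsilon(s)\}.$$
*The size-$\alpha$ test that rejects for small values of $T(x,Z)+\chi(Z)$, and releases only its decision, is $\epsilon$-GDP and has type II error $(1+o(1))\beta_n^\epsilon$. Algorithm 1 has type II error $(1+o(1))e^{\omega_\epsilon(s)}\beta_n^\epsilon$.*

*Proof sketch.* We build a transfer in which $K$ is one of the two integers nearest to $np$, outside a rare event. By (A.2), fixing $K$ barely distorts the law of the data, so $\xi$ is essentially $\chi(Z)$. Edgeworth expansions then evaluate both Lemma 4 and the stated test. ∎

**Remark.** Let $q=e^{-2\pi^2/\epsilon^2}$. Poisson summation gives $\epsilon\bar\varphi(z)=1+2\sum_{j\ge1}q^{j^2}\cos(2\pi jz/\epsilon)$. Hence $\omega_\epsilon(s)>0$ unless $s/\epsilon$ is an integer, and Gaussian noise is in general not exactly optimal. The gap is very small at common budgets. Bounding KL by the chi-squared divergence gives, for $\epsilon\le2$,
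$$\omega_\epsilon(s)\le\frac{8\sum_{j\ge1}q^{2j^2}}{1-2\sum_{j\ge1}q^{j^2}}<4.3\times10^{-4}.$$

### 4.3 One-Sided Hypothesis for a Normal Mean

**Corollary 8.** *Let $P=N(0,1)$ and $Q=N(\delta,1)$ with $\delta>0$. Then*
$$\Pi_n=(1+o(1))\,e^{-\omega_\epsilon(s)}\left(\frac{e\,n\epsilon^2}{8\sqrt\pi\,(\log n)^{3/2}}\right)^{4\delta^2/\epsilon^2}.$$
*For large $n$, define $y_n>0$ by $e^{y_n^2/2}=n\epsilon^2/(8\sqrt\pi(\log n)^{3/2})$. Consider the test that rejects for large values of*
$$\sum_{i=1}^n[x_i]_{-y_n}^{y_n}+\frac{2y_n}{\epsilon}Z,$$
*calibrated to size $\alpha$ at mean zero. It is $\epsilon$-GDP and has level $\alpha$ for the null that the mean is at most zero. At every fixed $\delta>0$, its type II error is $(1+o(1))e^{\omega_\epsilon(s)}\beta_n^\epsilon$.*

This test does not depend on $\delta$. It therefore gives a private Karlin–Rubin statement in terms of relative error. Under the null it clamps about $4\epsilon^{-2}\log n$ observations at each end.

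### 4.4 Data-Driven Clamping

Chen et al. apply their estimator `GDP-MeanEst` to $\ell(x_1),\dots,\ell(x_n)$. It locates the clamp by two noisy binary searches in $[-L,L]$, where $L=v(\log n)^r$. Each search has budget $\epsilon/(\log n)^k$ and resolution $n^{-\eta}$. The parameters satisfy $v>0$, $r>1$, $0<k\le1$ and $\eta>2$; our $r$ is their $p$. With our sign for $\ell$, the test rejects for small values of the estimate.

**Proposition 9.** *In the setting of Corollary 8, for every such choice of parameters, the type II error $\beta_n^{\mathrm{dd}}$ of this level-$\alpha$ test satisfies*
$$\log\frac{\beta_n^{\mathrm{dd}}}{\beta_n}\ge(2-o(1))\frac{v^2(\log n)^{2r}}{\epsilon^2}.$$
*Consequently $\beta_n^{\mathrm{dd}}/\beta_n^\epsilon$ grows faster than every power of $n$.*

The searches occasionally run to the ends of the search range, which inflates the noise. Such runs are rare, but they are frequent enough to matter for an exponentially small error.

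## 5 Discussion

At a fixed budget, GDP preserves the type II error exponent. Below that order, its cost is the trade-off (4) between half the noise variance and the evidence lost to clamping. Exchanging $P$ and $Q$ gives the same results for the smallest attainable level at a fixed power.

Theorem 7 excludes lattice log-likelihood ratios and exponential tails. There we determine $\log\Pi_n$ only up to $O(\sqrt{\Lambda_n})$. We do not treat the regime in which both errors are exponentially small. We also report no simulations, and the closed form in Corollary 8 may be approached slowly.

Proposition 9 concerns fixed alternatives. It does not conflict with the Pitman efficiency or the experiments of Chen et al. Whether some data-driven clamp attains $\Lambda_n$ without knowing the null law of $\ell$ remains open.

## Appendix A. Proofs and Technical Details

### A.1 Proofs for Section 3

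**Proof of Lemma 3.** The two expectations in (1) equal $\mathrm{TV}(P,Q)$ at $b=0$ and $a=0$. As $b$ or $-a$ increases, each is continuous, strictly decreasing while positive, and tends to zero. So each $p\in(0,\mathrm{TV}(P,Q)]$ determines $a(p)$ and $b(p)$. The width $b(p)-a(p)$ is continuous, strictly decreasing, and zero at $p=\mathrm{TV}(P,Q)$. It therefore meets the line $n\epsilon^2p$ exactly once. The intersection decreases to $p=0$ as $n\epsilon^2\to\infty$, which gives the stated limits.

Let $h$ take values in an interval of length $R'$, and let $t=\mathrm{TV}(P,P')$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(P'\|Q)\ge\mathbb E_{P'}h-\log\mathbb E_Qe^h\ge\mathbb E_Ph-R't-(\mathbb E_Qe^h-1).$$
Completing the square in $t$,
$$n\,\mathrm{KL}(P'\|Q)+\frac{n^2\epsilon^2t^2}2\ \ge\ n\mathbb E_Ph-n(\mathbb E_Qe^h-1)-\frac{R'^2}{2\epsilon^2}.$$
We have $\mathrm{KL}(\tilde P\|Q)=\mathbb E_Pg-pR$ and $npR=s^2$. Hence both sides equal $J_n$ at $P'=\tilde P$ and $h=g$. So $J_n$ is the minimum of the left side and the maximum of the right side. The right side equals $nD-n\mathbb E_P\psi(\ell-h)-R'^2/(2\epsilon^2)$, which proves (3) and (4). ∎

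**Proof of Lemma 4.** Let $\phi$ be a level-$\alpha$, $\epsilon$-GDP test, with $u$ as in Proposition 2. Put $\mathcal A=\{(x,z):z+u(x)\ge0\}$. Then $\Pr((X,Z)\in\mathcal A)\ge1-\alpha$, and the type II error is $(Q^n\otimes N(0,1))(\mathcal A)$.

Let $Z'=Z+\epsilon K$. By (T.2), $u(X')\ge u(X)-\epsilon K$, so $(X,Z)\in\mathcal A$ implies $(X',Z')\in\mathcal A$. Also $T(X',Z')=T-RK+s\epsilon K=T$. The density of $\tilde M$ with respect to $Q^n\otimes N(0,1)$ is $e^{T-s^2/2}$. By (T.3),
$$\mathbb E_Q(1-\phi)=\int_{\mathcal A}e^{s^2/2-T}d\tilde M\ \ge\ e^{s^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal A}(X,Z)\,e^{-T-\xi}\big].$$
The last expectation is $\int e^{-t}\Pr((X,Z)\in\mathcal A,\ T+\xi\le t)\,dt$. The probability inside is at least $(\Pr(T+\xi\le t)-\alpha)_+$. This bound is nondecreasing in $t$, which gives the second claim. ∎

### A.2 Proofs for Section 4.1

Until the end of the proof of Theorem 5, constants depend only on $\alpha$ and $\bar\epsilon$.

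**Lemma 10.** *Let $W$ be a sum of independent variables, each confined to an interval of length $R$, plus an independent normal variable with standard deviation $t\ge R/(2\bar\epsilon)$. Let $\sigma^2=\operatorname{Var}W$. Then*
$$\sup_y|\Pr(W\le\mathbb EW+\sigma y)-\Phi(y)|\le CR/\sigma,$$
*and $W$ has density at most $C/\sigma$.*

*Proof.* Split the normal variable into many independent pieces and apply the Berry–Esseen theorem. The absolute third central moments of the bounded variables sum to at most $R\sigma^2$, and those of the pieces have a vanishing sum.

For the density, write $W=W'+W''$ with $W''\sim N(0,t^2/2)$ independent of $W'$. The first claim, applied to $W'$, bounds the mass of each interval of length $t$ by $C(t+R)/\sigma\le C't/\sigma$. Over any partition of the line into such intervals, the suprema of the density of $W''$ sum to at most $C/t$. Convolving gives the result. ∎

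Split the indices into blocks $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Write $Z=Z_1+Z_2$ with independent $N(0,1/2)$ terms, and put $T_j=\sum_{i\in I_j}g(X_i)+sZ_j$.

**Lemma 11.** *Suppose $\zeta_j\ge0$ and $(T_j,\zeta_j)$ is independent of $T_{3-j}$, for $j=1,2$. Then for every $t$,*
$$\Pr(|T-t|\le\zeta_1+\zeta_2)\le C\,\mathbb E(\zeta_1+\zeta_2)/\sigma_n .$$

*Proof.* For $n\ge2$ we have $\operatorname{Var}T_j\ge\sigma_n^2/3$. For $n=1$ we have $\operatorname{Var}T_j\ge s^2/2\ge\sigma_n^2/C$. So each $T_j$ has density at most $C/\sigma_n$. The event implies $|T-t|\le2\zeta_j$ for some $j$. Condition on $(T_j,\zeta_j)$ and use the density bound for $T_{3-j}$. ∎

**The binomial transfer.** Write $P=(1-p)\nu_0+p\nu_+$ and $\tilde P=(1-p)\nu_0+p\nu_-$. Independently for each $i$, draw $B_i\sim\mathrm{Bernoulli}(p)$. If $B_i=0$, draw $X_i=X_i'$ from $\nu_0$. Otherwise draw $X_i\sim\nu_+$ and $X_i'\sim\nu_-$ independently. Call this joint law $\Gamma$. With $Z$ independent, set
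$$K=\sum_iB_i,\qquad \Delta=\epsilon K-s,\qquad \xi_0=\Delta Z+\Delta^2/2 .$$
Then $e^{-\xi_0}=\varphi(Z+\epsilon K-s)/\varphi(Z)$. Integrating first over $Z$ shows that (T.3) holds with equality.

Let $\Delta_j=\epsilon\sum_{i\in I_j}(B_i-p)$ and $\zeta_j=2\Delta_j^2+Z_j^2$. Since $\Delta=\Delta_1+\Delta_2$ and $\epsilon^2np=R$, binomial moments give
$$\xi_0\le\Delta^2+Z^2/2\le\zeta_1+\zeta_2,\qquad \mathbb E\zeta_j\le C(1+R),\qquad \mathbb E\zeta_j^2\le C(1+R)^2.\tag{5}$$

**Proof of Theorem 5.** Write $\mu=n\mathbb E_Pg=J_n+s^2/2$ and $\sigma=\sigma_n$.

*Lower bound on $\beta_n^\epsilon$.* By (5) and Lemmas 10 and 11,
$$\Pr(T+\xi_0\le\mu+\sigma y)\ge\Phi(y)-C_1(1+R)/\sigma\qquad\text{for all }y.$$
Let $C_2=(C_1+1)/\min_{|y+z_\alpha|\le1}\varphi(y)$. Suppose first that $\sigma\ge C_2(1+R)$, and take $y=-z_\alpha+C_2(1+R)/\sigma$. The probability is then at least $\alpha+1/\sigma$, and Lemma 4 gives
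$$\log(1/\beta_n^\epsilon)\le J_n-z_\alpha\sigma+\log\sigma+C_2(1+R).$$

Suppose instead that $\sigma<C_2(1+R)$. Chebyshev's and Markov's inequalities give $\Pr(T+\xi_0\le\mu+C(1+R))\ge(1+\alpha)/2$. Lemma 4 yields $\log(1/\beta_n^\epsilon)\le J_n+C'(1+R)$. This suffices, because the terms in $\sigma$ are now $O(1+R)$.

*Upper bound for Algorithm 1.* Its threshold satisfies $c\ge\mu-z_\alpha\sigma-C(1+R)$. This follows from Lemma 10 in the first case above and from Chebyshev's inequality in the second.

Let $\tilde\sigma\ge s$ be the standard deviation of $T$ under $\tilde M$. By Lemma 10, the type II error is
$$\int_{\{T\ge c\}}e^{s^2/2-T}d\tilde M\le e^{s^2/2-c}\min(1,C/\tilde\sigma).$$
Under the binomial transfer, $T=\sum_ig(X_i')+sZ+RK$. Hence
$$\sigma\le\tilde\sigma+R\sqrt{np}=\tilde\sigma+s\sqrt R\le\tilde\sigma(1+\sqrt R).$$
The error is therefore at most $Ce^{s^2/2-c}(1+\sqrt R)/(1+\sigma)$, as required. ∎

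**Proof of Corollary 6.** For $y\ge0$ we have $\psi(y)\le y$, and for $y\le0$ we have $\psi(y)\le e^{-y}$. Using the clamp $[-t,t]$ in (4), for any $t>0$,
$$\frac{s^2}2\le\Lambda_n\le\frac{2t^2}{\epsilon^2}+n\,\mathbb E_P(\ell-t)_++ne^{-t}.\tag{6}$$

*Part 1.* Taking $t$ large and fixed gives $\Lambda_n=o(n)$. Thus $R=o(\sqrt n)$ and $\sigma_n\le\sqrt nR+s=o(n)$. Apply Theorem 5 and Proposition 1.

*Part 2.* We have $g\to\ell$ almost surely and $|g|\le|\ell|$, so $\sigma_n^2/n\to V$. Theorem 5 and Proposition 1 give the expansion.

If $P(\ell>t)=o(t^{-3})$, then $\mathbb E_P(\ell-t)_+=o(t^{-2})$. Taking $t=\rho n^{1/4}$ in (6), and then $\rho\downarrow0$, gives $\Lambda_n=o(\sqrt n)$.

Conversely, suppose $\Lambda_n=o(\sqrt n)$. Then $b\le R=o(n^{1/4})$, so for large $n$,
$$n\,P(\ell>n^{1/4})\,\psi(n^{1/4}/2)\le\Lambda_n=o(\sqrt n).$$
This gives $P(\ell>t)=o(t^{-3})$ along $t=n^{1/4}$, and hence for all $t$ by monotonicity.

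*Part 3.* We have $\mathbb E_P(a-\ell)_+\le\mathbb E_P(e^{a-\ell}-1)_+=p$, and $s$ is bounded away from zero. Therefore
$$n\,\mathbb E_P|\ell-g|\le n\,\mathbb E_P(\ell-g)+2np\le\Lambda_n+2s/\epsilon=O(\Lambda_n).\tag{7}$$
Since $|\ell-g|\le|\ell|$, the Cauchy–Schwarz inequality gives
$$\mathbb E_P(\ell^2-g^2)\le2\big(\mathbb E_P|\ell|^3\,\mathbb E_P|\ell-g|\big)^{1/2}.$$
Hence $|V-\operatorname{Var}_Pg|=O(\sqrt{\Lambda_n/n})$. Together with $s^2\le2\Lambda_n=o(n)$, this yields $|\sigma_n-\sqrt{nV}|=O(\sqrt{\Lambda_n})$. Theorem 5 and Proposition 1 give the expansion. If $\ell$ is essentially bounded, (4) bounds $\Lambda_n$. Otherwise $\Lambda_n\ge s^2/2\to\infty$.

*Part 4.* The clamp depends on $(n,\epsilon)$ only through $n\epsilon^2$. Apply Theorem 5 and (3). ∎

**The examples.** The normal case follows from Corollary 8.

In the exponential case, $\ell=(\theta-1)x-\log\theta$, and the clamp corresponds to an interval $[x_-,x_+]$ with $x_-\to0$. By lack of memory, $p=|1-1/\theta|e^{-x_+}$. Equation (1) then gives $x_+\sim\log n$. The second term of (4) is $O(np)=O(\log n)$, so the first term dominates. Apply part 3.

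For power tails, $\mathbb E_P\psi((\ell-b')_+)\sim Ab'^{1-\gamma}/(\gamma-1)$ as $b'\to\infty$. The choice $a'=-\log n$ adds at most $1$ to the second term of (4). Thus
$$\Lambda_n\sim\min_{b'>0}\Big\{\frac{b'^2}{2\epsilon^2}+\frac{nAb'^{1-\gamma}}{\gamma-1}\Big\},$$
with minimizer $b'=(An\epsilon^2)^{1/(\gamma+1)}$. Apply part 2 for $\gamma\le3$ and part 3 for $\gamma>3$.

### A.3 Proofs for Section 4.2

From here on, constants may depend on $P,Q,\alpha,\epsilon$. Let $c_0$ be the Neyman–Pearson threshold for $S=\sum_i\ell(X_i)$, and let $d_n=\varphi(z_\alpha)/\sqrt{nV}$.

**Lemma 12.** *Assume (A.1). Then $\beta_n\sim d_ne^{-c_0}$. Further, let $h=h_n$ satisfy $\mathbb E_Qe^h=1$, and let $N=t_nZ+\chi_n(Z)$ with $\chi_n$ uniformly bounded. Suppose that $\|h\|_\infty$, $n\mathbb E_P|\ell-h|$ and $|t_n|$ are bounded by a power of $\log n$. Put*
$$G=\sum_ih(X_i),\qquad c_*=c_0-n\mathbb E_P(\ell-h)+\mathbb EN.$$
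*Then under the null, for each fixed $y$,*
$$\Pr(G+N\le c_*+y)=\alpha+d_n(y+o(1)).\tag{8}$$
*The size-$\alpha$ test that rejects for small $G+N$ has type II error $(1+o(1))\,d_ne^{-c_*}\,\mathbb Ee^N$.*

*Proof.* Let $dP_h=e^hdQ$, so that $\mathrm{TV}(P,P_h)=\mathbb E_P(1-e^{h-\ell})_+\le\mathbb E_P|\ell-h|$. Truncate $\ell$ at a sufficiently large power of $\log n$ and use (A.1). This shows that $h\to\ell$ in $L^3(P)$. It also shows that the first three moments of $h$, under either $P$ or $P_h$, are within $n^{-1+o(1)}$ of those of $\ell$ under $P$. Under both laws, $h$ converges in distribution to $\ell$ and has uniformly integrable cubes.

Let $\kappa$ be the skewness of $\ell$. Esseen's expansion says that the standardized $S$ has distribution function
$$\Phi(x)+\frac{\kappa}{6\sqrt n}(1-x^2)\varphi(x)+o(n^{-1/2})\tag{9}$$
uniformly in $x$ (Feller, 1971, XVI.4, Theorem 1). Its proof uses two facts about the characteristic function: a third-order expansion at zero, and a modulus bounded below one on compact sets avoiding zero. For $h$, the first holds uniformly in $n$ by uniform integrability. The second holds uniformly for large $n$ by locally uniform convergence of characteristic functions. So (9) also holds for the standardized $G$, under both $P^n$ and $P_h^n$.

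The null standard deviations of $G$ and $S$ differ by $o(1)$, and $(c_0-nD)/\sqrt{nV}=-z_\alpha+O(n^{-1/2})$. Taylor expansion of (9) gives, uniformly in $y$,
$$P^n\big(G\le c_0-n\mathbb E_P(\ell-h)+y\big)=\alpha+d_ny+O\big((1+y^2)/n\big)+o(n^{-1/2}).$$
Averaging over $N$ proves (8). In particular, the threshold of the test is $c=c_*+o(1)$.

Next, $Q^n(G\ge y)=e^{-y}F(y)$, where
$$F(y)=\int_0^\infty e^{-t}P_h^n(y\le G\le y+t)\,dt=\frac1{\sqrt{nV}}\Big[\varphi\Big(\frac{y-nD}{\sqrt{nV}}\Big)+o(1)\Big]$$
uniformly in $y$, by (9). The type II error is $e^{-c}\,\mathbb E[e^NF(c-N)]$. The law of $Z$ tilted by $e^N$ has bounded density with respect to $N(t_n,1)$, so under it $N=o_p(\sqrt n)$. Thus $\mathbb E[e^NF(c-N)]\sim d_n\mathbb Ee^N$.

The same calculation for $S$, without noise, gives $\beta_n\sim d_ne^{-c_0}$. Randomization at $c_0$ is negligible, because (9) bounds all atoms by $o(n^{-1/2})$. ∎

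**Lemma 13.** *Fix $m_0>0$. Let $m\ge m_0$, let $k$ be an integer with $|k-m|<1$, and let $B_i\sim\mathrm{Bernoulli}(w_i)$ be finitely many independent variables with*
$$\Big|\sum_iw_i-m\Big|\le\rho\sqrt m,\qquad\sum_iw_i^2\le\rho m.\tag{10}$$
*For small $\rho$, $\Pr(\sum_iB_i=k)=(1+O(\rho))\,e^{-m}m^k/k!$, with constants depending only on $m_0$.*

*Proof.* Put $y_j=w_j(e^{\mathrm it}-1)$ for $|t|\le\pi$. Both $|1+y_j|$ and $|e^{y_j}|$ are at most $e^{-w_j(1-w_j)(1-\cos t)}$. Also $|1+y_j-e^{y_j}|\le w_j^2t^2/2$, and $\sum_jw_j(1-w_j)\ge m/2$ for small $\rho$. Telescoping gives
$$\Big|\prod_j(1+y_j)-\prod_je^{y_j}\Big|\le C\rho m\,t^2e^{-mt^2/C}.$$
By Fourier inversion, the probability is within $O(\rho/\sqrt m)$ of the Poisson probability of $k$ with mean $m'=\sum_jw_j$. Replacing $m'$ by $m$ changes the logarithm of the latter by $|k\log(m'/m)-(m'-m)|=O(\rho)$. Finally, $e^{-m}m^k/k!\ge1/(C\sqrt m)$ by Stirling's formula. ∎

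**Proof of Theorem 7.** By (A.1), (6) and (7), $R=O(\log n)$ and $n\mathbb E_P|\ell-g|=O(\log^2n)$. The function $\chi$ is $\epsilon$-periodic and bounded uniformly in $s$. So Lemma 12 applies with $h=g$.

*Step 1: the two tests.* Let $H(z)=sz+\chi(z)$, so that $H(z+\epsilon)=H(z)+R$. Direct calculation gives
$$e^{s^2/2-H(z)}=\sum_{j\in\mathbb Z}e^{Rj}\,\frac{\varphi(z+j\epsilon)}{\bar\varphi(z)}.$$
The derivative of the right side is $-\epsilon\operatorname{Cov}(j,e^{Rj})<0$, where the covariance uses the displayed weights. Hence $H$ is an increasing bijection of $\mathbb R$, and $|y-y'|\le R$ implies $|H^{-1}(y)-H^{-1}(y')|\le\epsilon$.

The test based on $T+\chi$ with threshold $c$ has $u(x)=-H^{-1}(c-\sum_ig(x_i))$. It is therefore $\epsilon$-GDP by Proposition 2. By periodicity,
$$\mathbb EH(Z)=\omega_\epsilon(s),\qquad \mathbb Ee^{H(Z)}=e^{s^2/2}\int\varphi(z-s)e^{\chi(z)}dz=e^{s^2/2}.$$
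Lemma 12 with $N=H(Z)$ shows that its type II error is asymptotic to
$$d_ne^{s^2/2-c_*}\sim\beta_n\,e^{\Lambda_n-\omega_\epsilon(s)}.\tag{11}$$
With $N=sZ$, the lemma gives $\beta_ne^{\Lambda_n}$ for Algorithm 1. It remains to show that no private test beats (11). Below, $c_*$ is the value in (11).

*Step 2: moving the noise.* Let $m=np=s/\epsilon=R/\epsilon^2$, which is positive and nondecreasing in $n$. Condition on $Z$ modulo $\epsilon$. On the resulting lattice, let $\mathcal L_t$ be the law proportional to $\varphi(\cdot-t)$, so that $Z\sim\mathcal L_0$.

These laws increase stochastically in $t$. For integer $j$, $\mathcal L_{j\epsilon}$ is $\mathcal L_0$ shifted by $j\epsilon$. The quantile coupling of $\mathcal L_0$ and $\mathcal L_s$ therefore produces $Z+\epsilon K_*$ with $K_*\in\{\lfloor m\rfloor,\lceil m\rceil\}$. Unconditionally, $Z+\epsilon K_*$ has density $\varphi(z-s)e^{\chi(z)}$. We take $(Z,K_*)$ independent of $X$.

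*Step 3: a good event.* Put $w_+=w\mathbf 1\{\ell>b\}$ and $w_-=w\mathbf 1\{\ell<a\}$. Then $p\,d\nu_+=w_+dP$ and $p\,d\nu_-=w_-d\tilde P$. Under $\Gamma$, the $B_i$ are thus independent $\mathrm{Bernoulli}(w_+(X_i))$ given $X$, and independent $\mathrm{Bernoulli}(w_-(X_i'))$ given $X'$. Let $\pi_k(X)$ and $\pi_k'(X')$ be the respective conditional probabilities that $\sum_iB_i=k$.

Draw $Y_1,Y_2,\ldots$ i.i.d. from $\nu_-$, independently of everything else. For each $k\in\{\lfloor m\rfloor,\lceil m\rceil\}$, consider the lists
$$\big(w_+(X_i)\big)_{i\le n}\qquad\text{and}\qquad\big(w_-(X_1),\dots,w_-(X_n),w_-(Y_1),\dots,w_-(Y_k)\big).$$
Their sums have means $m$ and $m+(k-m)\int w\,d\nu_-=m+o(1)$. Their sums of squares have means $O(m\vartheta_n)$. All terms are independent within a list and lie in $[0,1]$, so all these sums have variance $O(m\vartheta_n)$.

Fix a small $\rho>0$, and assign the $Y$'s to block $1$. Let $E_j$ be the event that each of these sums and sums of squares, restricted to block $j$, is within $\rho\min(m,\sqrt m)/4$ of its mean. For large $n$, every list satisfies (10) on $E=E_1\cap E_2$.

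Let $e_n=\Pr(E_1^c)+\Pr(E_2^c)$. If $m$ is bounded, Chebyshev's inequality gives $e_n\to0$. If $m\to\infty$, Bernstein's inequality gives $e_n\le C\exp\{-c_\rho/(\vartheta_n+m^{-1/2})\}$ for some $c_\rho>0$. By (A.2), in both cases
$$R^2e_n\to0.\tag{12}$$

*Step 4: the transfer.* On $E$, take $K=K_*$. Draw an index set from the $\Gamma$-conditional law of $\{i:B_i=1\}$ given $X$ and $\sum_iB_i=K$. Replace those entries by $Y_1,\dots,Y_K$ to obtain $X'$, and set
$$\xi=\chi(Z)+\log\frac{\pi_K'(X')}{\pi_K(X)}-\log(1-\rho).$$
On $E^c$, use the binomial transfer, drawn given $X$ with fresh randomness, and set $\xi=\xi_0-\log\rho$. Conditions (T.1) and (T.2) hold by construction.

To check (T.3), condition on $(Z,K_*)$ with $K_*=k$. The first construction is defined whenever $\pi_k(X)>0$. There, the law of $(X,X')$ is obtained by weighting $\Gamma$ with $\mathbf 1\{\sum_iB_i=k\}/\pi_k(X)$. So for $f_0\ge0$,
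$$\mathbb E\Big[\frac{\pi_k(X)}{\pi_k'(X')}f_0(X');E\Big]\le\mathbb E_\Gamma\Big[\frac{f_0(X')}{\pi_k'(X')};\sum_iB_i=k\Big]\le\int f_0\,d\tilde P^n .$$
Now use $\chi(Z)=\chi(Z+\epsilon K_*)$ and the density from Step 2. The event $E$ contributes at most $(1-\rho)\int f\,d\tilde M$ to the left side of (T.3). The event $E^c$ contributes at most $\rho\int f\,d\tilde M$. Thus (T.3) holds.

*Step 5: conclusion.* The replaced entries had $w_-=0$. Apart from zeros, the values $w_-(X_i')$ therefore form the second list of Step 3. Lemma 13 gives $\xi\le\chi(Z)+C\rho$ on $E$, with $C$ independent of $\rho$ and $n$.

Hence, for any $t$, the event $\{T+\chi(Z)+C\rho\le t<T+\xi\}$ lies in $E^c$. By (5), on this event $|T-t|\le\zeta_1+\zeta_2+C_\rho$ for a constant $C_\rho$. For any $M>0$, on $E^c$ this bound is at most $\zeta_1'+\zeta_2'$, where
$$\zeta_j'=(2M+C_\rho)\mathbf 1_{E_j^c}+\zeta_j^2/M .$$
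If $e_n=0$ the event is null. Otherwise take $M=R/\sqrt{e_n}$. Then (5) and (12) give $\mathbb E\zeta_j'\to0$, and by Lemma 11 the event has probability $o(n^{-1/2})$.

Combining this with (8), for each fixed $y>0$,
$$\Pr(T+\xi\le c_*+C\rho+y)\ge\alpha+d_n(y+o(1)).$$
Lemma 4 and Fatou's lemma now give
$$\liminf_{n\to\infty}\frac{\beta_n^\epsilon}{d_ne^{s^2/2-c_*}}\ge e^{-C\rho}\int_0^\infty ye^{-y}dy=e^{-C\rho}.$$
Letting $\rho\downarrow0$ matches (11). ∎

### A.4 Proofs for Sections 4.3 and 4.4

**Proof of Corollary 8.** Here $\ell=\delta^2/2-\delta x$, and (A.1) is clear. Write $b=\delta^2/2+\delta y_+$ and $a=\delta^2/2-\delta y_-$, where $y_\pm\to\infty$. For standard normal $W$ and $y\to\infty$,
$$\mathbb E\big|e^{\pm\delta(W-y)_+}-1\big|\sim\frac{\delta\varphi(y)}{y^2},\qquad \mathbb E\,\psi\big(\pm\delta(W-y)_+\big)\sim\frac{\delta^2\varphi(y)}{y^3}.$$
Both follow by substituting $W=y+t/y$ and using dominated convergence. The same substitution gives $\vartheta_n=O(1/y_++1/y_-)$.

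Equation (1) becomes $\varphi(y_\pm)/y_\pm^2\sim(y_++y_-)/(n\epsilon^2)$. It follows that
$$y_\pm\sim\sqrt{2\log n},\qquad \varphi(y_\pm)\sim\frac{2y_\pm^3}{n\epsilon^2},\qquad y_\pm^2=y_n^2+o(1).$$
In particular, (A.2) holds. The first term of (4) is $2\delta^2y_n^2/\epsilon^2+o(1)$. Each tail contributes $2\delta^2/\epsilon^2+o(1)$ to the second term. Thus
$$\Lambda_n=\frac{4\delta^2}{\epsilon^2}\Big(\frac{y_n^2}2+1\Big)+o(1),$$
and Theorem 7 gives the formula for $\Pi_n$.

The stated test is $\epsilon$-GDP by Proposition 2. It is nondecreasing in each $x_i$, so it has level $\alpha$ on the whole one-sided null.

For its error, put $h_0=\delta^2/2-\delta[x]_{-y_n}^{y_n}$. Then $\mathbb E_Qe^{h_0}=1+O(\sqrt{\log n}/n)$. Apply Lemma 12 with $h=h_0-\log\mathbb E_Qe^{h_0}$ and $N=2\delta y_nZ/\epsilon$. The logarithm of the ratio of the error to $\beta_n$ is
$$\frac{2\delta^2y_n^2}{\epsilon^2}+n\,\mathbb E_P\psi(\ell-h_0)+o(1)=\Lambda_n+o(1).\qquad∎$$

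**Proof of Proposition 9.** We first record what we use from Algorithms 1 and 2 of Chen et al. Each search bisects $[-L,L]$ for $\Theta(\log n)$ steps and returns the midpoint of an interval of length at most $n^{-\eta}$. At each step it counts the values at or below the midpoint and adds $N(0,\varsigma^2)$ noise. It moves right exactly when the result is below its target.

The lower and upper targets are $\tau+2$ and $n-\tau-1$, where
$$\tau\asymp\varsigma\sqrt{\log n}\asymp(\log n)^{1+k}=o(L^2).$$
With the resulting clamp $[\hat a,\hat b]$, $n$ times the estimate is
$$\hat T=\sum_i[\ell(X_i)]_{\hat a}^{\hat b}+(\hat b-\hat a)Z/\epsilon_m,\qquad \epsilon_m\le\epsilon,\quad\epsilon_m\to\epsilon .$$

*Step 1: the threshold is at most $c_0+o(L^2)$.* Work under the null. Each event in this step has probability $1-O(1/n)$.

All count noises exceed $-2\varsigma\sqrt{\log n}$. The lower search then moves right only at midpoints with count below $C\tau$. Define $a^*$ by $nP(\ell\le a^*)=2C\tau$. By Chernoff's bound, at least $C\tau$ values are at most $a^*$. Hence $\hat a\le a^*+n^{-\eta}$.

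For normal data, $\mathbb E_P[e^{a^*-\ell}\mid\ell\le a^*]$ is bounded. Therefore $\mathbb E\exp\sum_i(a^*-\ell(X_i))_+\le e^{O(\tau)}$, and Markov's inequality gives $\sum_i(a^*-\ell(X_i))_+=O(\tau)$. Also $|Z|\le2\sqrt{\log n}$.

Together these give $\hat T\le S+\Xi_n$ for a deterministic $\Xi_n=O(\tau+L\sqrt{\log n})=o(L^2)$. Since $P^n(S\le c_0+1)-\alpha\sim d_n\gg1/n$, a level-$\alpha$ threshold is at most $c_0+1+\Xi_n$.

*Step 2: a rare wide clamp.* Let $j=\lceil\log\log n\rceil$. Consider the event that the first $j$ noises of the lower search exceed $\tau+2$, and the first $j$ noises of the upper search are below $-\tau-2$. It is independent of $(X,Z)$ and has probability $n^{-O(j)}=e^{-o(L^2)}$. On this event, whatever the data, $[\hat a,\hat b]\supset[-L',L']$ with $L'=(1-2^{1-j})L$.

Put $s'=2L'/\epsilon$ and $y=c_0+1+\Xi_n-s'^2$. Suppose in addition that $Z>s'$, $\max_i|\ell(X_i)|\le L'$ and $y\le S\le y+1$. Then $\hat T>S+s'^2\ge c_0+1+\Xi_n$, so the test accepts.

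The conditions on the data have null probability $(1+o(1))d_n$, because $y-c_0=o(\sqrt n)$ and the condition on the maximum fails with probability $o(1/n)$. Their probability under $Q^n$ is therefore at least $(1+o(1))d_ne^{-y-1}$. Using $\beta_n\sim d_ne^{-c_0}$,
$$\frac{\beta_n^{\mathrm{dd}}}{\beta_n}\ge e^{-o(L^2)}\,\Phi(-s')\,e^{s'^2}=\exp\Big\{(2-o(1))\frac{L^2}{\epsilon^2}\Big\}.$$
The last assertion follows because $\log\Pi_n=O(\log n)$. ∎
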